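\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Slowdown of Data Flow Dissemination in a Large Complete Network:\\ Boundedness under Random-Useful, and the Exact Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Packets arrive at the nodes of a complete $N$-node network with equal link capacities, and each must be copied to every node. Arrivals and communication epochs are Poisson. The \emph{slowdown} is the ratio of the mean sojourn time to that of a packet which has the network to itself. Gopalan and Stolyar conjectured that, in the symmetric system under the Random-Useful discipline, the slowdown has a finite limit as $N\to\infty$.

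We prove that it stays bounded at every load $\lambda<1$, for every placement of the sources. The same holds for all moments of the normalized sojourn time, which gives the conjectured convergence along subsequences. We also determine the smallest limiting slowdown over all disciplines, centralized ones included. It equals $(1+\theta^{-1})/2$, where $\theta\in(0,1)$ solves $1-\theta=e^{-\theta/\lambda}$. Finally, we show that the slowdown of Random-Useful is asymptotically at least $(1+\theta^{-2})/2$. Thus Random-Useful has delays of the optimal order in $N$, but misses the optimal constant at every load, by a factor that diverges as $\lambda\uparrow1$.
\end{abstract}

\section{Introduction}

We study the dissemination model of Gopalan and Stolyar \cite{GS} on the complete graph with $N$ nodes. Packets arrive at the nodes over time. A link can copy one packet at each of its communication epochs, and a packet departs once every node has it. Under the \emph{Random-Useful} (RU) discipline, the packet copied is chosen uniformly among those that the sender has and the receiver lacks.

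Choose the time unit so that each node has total incoming capacity about $1$. A packet that is alone in the network then reaches all nodes in time about $2\log N$. When packets arrive at total rate $\lambda<1$, at least of order $\log N$ of them are present at once, and they compete for the links. The question is how much delay this competition causes.

On the basis of simulations, \cite[Conjecture 7.2]{GS} predicts that it costs only a constant factor. More precisely, under RU and under the Oldest-Useful discipline, the normalized sojourn time should converge in distribution and in mean. The limit of the mean is called the limiting slowdown. For an artificial version of RU, in which packets are continually reshuffled among the nodes, \cite[Section 8]{GS} derives heuristically the value $-\log(1-\lambda)/\lambda$.

The difficulty with RU is that it has no priority order. Any packet can delay any other, so one cannot argue by induction on age. A packet's share of a link may be as small as the reciprocal of the backlog. This estimate bounds the delay only by a multiple of the backlog, which by Little's law is itself proportional to the delay.

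We overcome this by proving that, on every scale larger than $\log N$, the largest backlog under RU drains at the full rate $1-\lambda$. This gives bounded slowdown at all loads. We then ask how small the slowdown can be under any discipline, and answer this exactly.

\subsection{Related Work}

Massouli\'e, Twigg, Gkantsidis and Rodriguez \cite{MTGR} and Massouli\'e and Twigg \cite{MT} proved that RU has the maximum stability region in single-source networks. Paper \cite{GS} extends this to several sources. These results concern a fixed network and do not describe how delays grow with $N$. Paper \cite{GSWV} bounds the stability region of oldest-first dissemination in terms of conductance.

Bonald et al.\ \cite{BMMPT} prove that a latest-useful scheme for live streaming achieves optimal rate and nearly optimal delay. Their guarantee is that a peer receives most of the packets in time. Our sojourn time ends only when the last node is served, and the slowest nodes are the origin of the constant $\theta$. Liu \cite{Liu} studies minimum-delay schedules when transmissions can be planned, rather than occurring at random epochs.

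A related line of work concerns a fixed batch of $k$ packets. Sanghavi, Hajek and Massouli\'e \cite{SHM} obtain completion time $O(k+\log N)$ by interleaving newest-first pushes with oldest-first pulls. Haeupler \cite{H} obtains the same order with network coding. Neither result concerns RU. We know of no published $O(\log N)$ bound for its steady-state delay.

We use the fluid limit technique \cite{RS,Dai}, state-dependent drift criteria \cite{MeT}, and exponential queue bounds in the manner of Kingman \cite{K}. Our optimal discipline borrows two ideas: relaying different packets through disjoint sets of nodes, as in SplitStream \cite{Castro}, and following a seeding phase by oldest-first delivery, as in \cite{SHM}.

\subsection{Contributions of This Paper}

All results are for the complete network with equal link capacities, Poisson arrivals and epochs, and a fixed load $\lambda\in(0,1)$. The arrivals may be split among the nodes in any way. Let $\theta$ be the unique solution in $(0,1)$ of
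\begin{equation}\label{eq:theta}
1-\theta=e^{-\theta/\lambda}.
\end{equation}
As $\lambda\uparrow1$, we have $\theta\sim2(1-\lambda)$.

\begin{enumerate}
\item Under RU, every moment of the normalized sojourn time stays bounded as $N\to\infty$ (Theorem~\ref{th:upper}). This proves the boundedness predicted in \cite{GS} for RU, and the predicted convergence along subsequences. We do not prove convergence of the whole sequence.
\item The smallest limiting slowdown over all disciplines is $(1+\theta^{-1})/2$ (Theorem~\ref{th:opt}). In heavy traffic this is asymptotic to $1/[4(1-\lambda)]$. The discipline that we construct to attain it is centralized.
\item The slowdown of RU is asymptotically at least $(1+\theta^{-2})/2$ (Theorem~\ref{th:lower}). In heavy traffic this is asymptotic to $1/[8(1-\lambda)^2]$.
\end{enumerate}

In particular, the reshuffling formula is not a good guide at high load. At $\lambda=0.9$ it gives about $2.56$, while the optimum is about $3.09$ and the lower bound for RU is about $13.9$.

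\subsection{Outline of the Rest of the Paper}

Section~\ref{sec:model} defines the model. Section~\ref{sec:upper} proves that RU has bounded slowdown. Section~\ref{sec:opt} identifies the optimal slowdown, and Section~\ref{sec:lower} proves the lower bound for RU. Section~\ref{sec:concl} concludes. The optimal discipline is constructed in Appendix~\ref{app}.

\section{Model}\label{sec:model}

\subsection{Model Definition}

Packets arrive at node $u\in\{1,\dots,N\}$ at rate $\lambda_u\ge0$, where $\sum_u\lambda_u=\lambda\in(0,1)$. Each link $(u,v)$ has communication epochs at rate $1/N$. For convenience we include the loops $(u,u)$, whose epochs transmit nothing. All these processes are independent and Poisson. The symmetric system of \cite{GS} is the case $\lambda_u=\lambda/N$, with all times multiplied by $N$. Single-source streaming is the case $\lambda_1=\lambda$.

Let $S_v(t)$ be the set of packets that node $v$ has at time $t$. Departed packets are regarded as held by all nodes. The packets of $S_u\setminus S_v$ are \emph{useful} on $(u,v)$, and we write
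\[
K_{uv}=|S_u\setminus S_v|.
\]
Let $L_v$ be the number of packets that have arrived but are missing at $v$, and let $L=\max_vL_v$. Then
\begin{equation}\label{eq:KL}
K_{uv}\le L_v,\qquad K_{uv}-K_{vu}=L_v-L_u.
\end{equation}
Let $Z$ be the number of packets present, so that $L\le Z\le NL$.

A \emph{discipline} transmits at most one useful packet at each epoch. It may depend on $N$ and $\lambda$, use the whole history and additional randomness, and idle. Under RU, each packet useful on $(u,v)$ crosses that link at rate $1/(NK_{uv})$. The list of the holder sets of the present packets is then a countable Markov chain. It is irreducible on the states reachable from the empty state, and \emph{stability} means its positive recurrence.

A packet that is alone in the network has mean sojourn time
\[
B_N=\sum_{i=1}^{N-1}\frac{N}{i(N-i)}\sim2\log N .
\]

\begin{definition}
The \emph{slowdown} of a discipline is
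\[
\cS_N=\frac1{\lambda B_N}\,\limsup_{t\to\infty}\frac1t\int_0^t\E Z(s)\,ds,
\]
where the system starts empty.
\end{definition}

For a stable RU system, Little's law gives $\cS_N=\E T_N/B_N$, where $T_N$ is the steady-state sojourn time. This is the definition in \cite{GS}.

\subsection{Basic Notation and a Path Estimate}

An \emph{event} is an arrival or an epoch. A node \emph{gains} a packet either by transmission or by arrival, so it gains packets at rate at most $2$. Each event produces at most one gain. The abbreviation \emph{w.h.p.} means with probability tending to $1$ as $N\to\infty$. For a set of times, $|\cdot|$ is Lebesgue measure.

A packet can travel only along a path of links that have epochs at increasing times. For $u\ne v$, the expected number of such simple paths from $u$ to $v$, within a given interval of length $r$, is at most
\begin{equation}\label{eq:path}
\sum_{j\ge1}N^{j-1}\frac{(r/N)^j}{j!}=\frac{e^r-1}{N}.
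\end{equation}
Hence a packet of age $r$ has at most $e^r$ holders in expectation. Integrating over ages and applying Markov's inequality, we obtain the following.

\begin{lemma}\label{lem:young}
Fix $\epsilon\in(0,1)$. Uniformly over disciplines and deterministic times, w.h.p.\ at least $N/2$ nodes hold no packet of age less than $(1-\epsilon)\log N$.
\end{lemma}

\section{Random-Useful Discipline Has Bounded Slowdown}\label{sec:upper}

\begin{theorem}\label{th:upper}
For every $\lambda\in(0,1)$ and integer $r\ge1$ there are constants $C$ and $N_0$ with the following property. For all $N\ge N_0$ and all arrival rates with sum $\lambda$, the RU system is stable and
\[
\E T_N^r\le C(\log N)^r .
\]
In particular, $\limsup_N\cS_N<\infty$. Every sequence $N\to\infty$ has a subsequence along which $T_N/B_N$ converges in distribution and $\cS_N$ converges to the mean of the limit.
\end{theorem}

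The theorem will follow from the next statement.

\begin{proposition}\label{prop:drain}
Fix $\lambda\in(0,1)$. Consider a sequence of RU systems with $N\to\infty$, arbitrary arrival rates with sum $\lambda$, and deterministic initial states. Let the numbers $n$ satisfy $n/\log N\to\infty$ and $L(0)\le n$. Then:

\noindent (i) In probability,
\[
\sup_{0\le t\le1}\Big[\frac{L(nt)}n-\Big(\frac{L(0)}n-(1-\lambda)t\Big)^+\Big]^+\to0 .
\]
(ii) If $L(0)\le(1-\lambda)n/2$, then any given packet present at time $0$ departs by time $n$ w.h.p.
\end{proposition}

\subsection{Proof Highlights}

The proof has three steps.

First, a smooth version of $L$ decreases at rate $1-\lambda$ except in \emph{good} states, in which almost all nodes hold almost the same packets. The reason is that random selection keeps the links busy when the nodes differ substantially.

Second, a packet with many holders spreads quickly during good times. Progress can be lost between good times, because the holders acquire competing packets. We discount each holder according to its number of competing packets, and choose the scale of the discount so that the total loss is small.

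Third, it follows that at most good times the backlog consists almost entirely of packets that have not begun to spread. The links out of their holders then carry little else, so these packets begin to spread at total rate close to $1$.

We combine the three steps in a fluid limit in which the network grows together with the backlog.

\subsection{Good States}

Until the end of Section~\ref{sec:fluid} we work in the setting of Proposition~\ref{prop:drain}. We admit at most $2n$ arrivals after time $0$ and suppress the rest. W.h.p.\ this changes nothing on $[0,n]$. Choose integers $a\to\infty$ so slowly that
\begin{equation}\label{eq:a}
e^{a^2}=o(N),\qquad 2^aa^4\log N=o(n),
\end{equation}
and put $k_0=15a^4$.

A packet is a \emph{majority} packet if it has more than $N/2$ holders, and a \emph{minority} packet otherwise. Let $\cC(t)$ be the set of majority packets, including the departed ones. This set increases with time. Let $R(t)$ be the number of minority packets. Counting missing copies gives $R\le2L$.

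We call a packet \emph{tracked} if it is a minority packet at time $0$ or arrives later. There are at most $4n$ tracked packets. Define the \emph{excess} and the \emph{deficit} of a node by
\[
X_u=|S_u\setminus\cC|,\qquad D_u=|\cC\setminus S_u|.
\]
Then $X_u\le4n$ and $K_{uv}\le X_u+D_v$. The excess $X_u$ can increase only when $u$ gains a packet.

\begin{definition}
A node $u$ is \emph{regular} if $X_u+D_u\le k_0$. A state is \emph{good} if at least $(1-2/a)N$ nodes are regular and
\begin{equation}\label{eq:good}
L\le R+k_0+a\log(aN).
\end{equation}
Let $G$ be the set of times in $[0,n]$ at which the state is good.
\end{definition}

Call a pair $(u,v)$ \emph{exceptional} if $K_{uv}=0$, $K_{vu}\le a^2$, and more than $N/a$ nodes $z$ have $K_{zv}>a^4$.

\begin{lemma}\label{lem:div}
Uniformly in $u\ne v$ and $t\in[a^2,n]$, the probability that $(u,v)$ is exceptional at time $t$ tends to $0$.
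\end{lemma}

\begin{proof}
Put $s=t-a^2$. Realize the RU choices by independent uniform marks attached to the epochs. Run a second system from the state at time $s$, with the same events and marks, but ignoring the epochs on links out of $u$. Let $\widehat S$ be the packet set of $v$ at time $t$ in this system. It does not depend on the epochs and marks of links into $u$ during $(s,t]$. By \eqref{eq:path},
\[
\pr\{\widehat S\ne S_v(t)\}\le e^{a^2}/N .
\]

A given node gains more than $a^4/4$ packets in $(s,t]$ with probability at most $8/a^2$. So, with probability $1-O(1/a)$, at most $N/(2a)$ nodes do so and $u$ is not one of them. Suppose that this holds, that $\widehat S=S_v(t)$, and that $(u,v)$ is exceptional at time $t$. Then $S_u(t)\subseteq\widehat S$, and
\begin{equation}\label{eq:far}
|\widehat S\setminus S_u(s)|\le a^4/2,\qquad |S_z(s)\setminus\widehat S|\ge a^4/2\ \text{ for at least $N/(2a)$ nodes $z$}.
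\end{equation}

Now condition on the history up to $s$, on all arrivals, and on the epochs and marks of all links not entering $u$. This determines $\widehat S$ and whether \eqref{eq:far} holds. Suppose it holds, and let $z$ be one of the nodes in \eqref{eq:far}. As long as $S_u\subseteq\widehat S$, at least half of the useful packets on $(z,u)$ lie outside $\widehat S$. So $u$ receives a packet outside $\widehat S$ at rate at least $1/(4a)$. The conditional probability of $S_u(t)\subseteq\widehat S$ is therefore at most $e^{-a/4}$.
\end{proof}

Define
\[
U=a\log\sum_ve^{L_v/a}.
\]
Then $L\le U\le L+a\log N=L+o(n)$.

\begin{lemma}\label{lem:U}
For $0\le s\le t\le n$,
\begin{align}
|U(t)-U(s)|&\le2(t-s)+o(n),\label{eq:lip}\\
U(t)-U(s)&\le-(1-\lambda)(t-s)+|G\cap[s,t]|+o(n),\label{eq:U}
\end{align}
where the error terms are $o(n)$ in probability, uniformly in $s$ and $t$.
\end{lemma}

\begin{proof}
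Put $w_v=Ne^{L_v/a}/\sum_ze^{L_z/a}$, so that $\sum_vw_v=N$. An arrival changes $U$ by an amount in $[0,1]$. A transmission to $v$ changes it by
\[
a\log\Big(1-\frac{w_v}N(1-e^{-1/a})\Big)\in\Big[-\frac{w_v}N,\ -\Big(1-\frac1a\Big)\frac{w_v}N\Big].
\]
So the drift of $U$ has absolute value at most $2$, and its martingale part on $[0,n]$ has variance at most $2n$. This proves \eqref{eq:lip}. Moreover, the drift is at most $\lambda-1+1/a+I$, where
\[
I=N^{-2}\sum_{u,v}w_v\mathbf 1\{K_{uv}=0\}\le1 .
\]
It suffices to show that $\E[I(t);\,t\notin G]\to0$ uniformly in $t\in[a^2,n]$.

If $K_{uv}=0$, then $w_v=w_ue^{-K_{vu}/a}$ by \eqref{eq:KL}. Hence the pairs with $K_{vu}>a^2$ contribute at most $e^{-a}$ to $I$. The pairs with $w_v<1/a$ contribute at most $1/a$. For exceptional pairs we use $w_v\le\sqrt{w_uw_v}$. By the Cauchy--Schwarz inequality, they contribute at most the square root of the fraction of pairs that are exceptional. The mean of this tends to $0$ by Lemma~\ref{lem:div}.

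If any other pair contributes, then some node $v$ has $w_v\ge1/a$ and $K_{zv}\le a^4$ for all but $N/a$ nodes $z$. We show that the state is then good.

A node with $L_z>L_v+a^2$ has $w_z>e^a/a$, so there are at most $N/a$ such nodes. Thus at least $(1-2/a)N\ge3N/4$ nodes $z$ satisfy
\[
|S_z\triangle S_v|=2K_{zv}+L_z-L_v\le3a^4 .
\]
Each packet of $S_v\triangle\cC$ belongs to $S_z\triangle S_v$ for at least $N/4$ of these nodes. Therefore $|S_v\triangle\cC|\le12a^4$, and all these nodes are regular. Finally, $w_v\ge1/a$ gives $L\le L_v+a\log(aN)$, and $L_v\le R+D_v$. This proves \eqref{eq:good}.
\end{proof}

\subsection{Growth of a Packet During Good Times}

Let $c(t)$ be the number of events since the state was last good. Thus $c=0$ in a good state, and we set $c=\infty$ before the first good time. For an integer $k\ge k_0$ put
\[
G_k=\{t\in[0,n]:c(t)\le kN\}\supseteq G .
\]

\begin{lemma}\label{lem:ready}
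If $t\in G_k$, then at least $3N/4$ nodes $v$ have $X_v(t)\le9k$ and $D_v(t)\le9k$.
\end{lemma}

\begin{proof}
Take a good time $s\le t$ with at most $kN$ events in $(s,t]$. At least $7N/8$ nodes are regular at $s$. At time $t$ these nodes together hold at most $2kN$ copies of packets outside $\cC(s)$. Each packet of $\cC(t)\setminus\cC(s)$ accounts for at least $3N/8$ of the copies, so there are at most $6k$ such packets. Hence each of these nodes has $D_v(t)\le7k$. At most $N/8$ of them gained more than $8k$ packets, and the others have $X_v(t)\le9k$.
\end{proof}

\begin{lemma}\label{lem:growth}
For a tracked packet $p$ and an integer $h\ge16$, let $\Gamma(h)$ be the amount of time in $G$ during which $p$ is a minority packet with at least $h$ holders. Then, uniformly in $p$,
\[
\E\Gamma(h)\le(\epsilon_1(h)+o(1))\,n,
\]
where $\epsilon_1(h)\to0$ as $h\to\infty$.
\end{lemma}

\begin{proof}
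Let $A(t)$ be the set of holders of $p$. We first consider the time interval in $[0,n]$ during which $p$ is a minority packet and $h\le|A|<h'$, for a given integer $h'$. Let $\Gamma(h,h')$ be the amount of good time in this interval.

\emph{Step 1: a weighted number of holders.} Put $b=e^{44}$ and
\[
\varphi(y)=\log\Big(1+\frac b{y+10}\Big),\qquad W_k=\sum_{u\in A}\varphi(X_u/k),\qquad V_k=\sum_{u\in A}\frac1{X_u+10k}.
\]
The function $\varphi$ is convex and decreasing on $[0,\infty)$, with $\varphi(0)\le44$ and $\varphi(10)\ge40$. Also
\[
-\varphi'(y)\le\frac{\min\{1,\varphi(y)\}}{y+10},\qquad \varphi(y)\le\frac b{y+10}.
\]
The last inequality gives $W_k\le bkV_k$. Assume $k\ge\max\{k_0,n/h\}$. Then throughout the interval,
\[
W_k\ge h\varphi(4h)\ge\log\Big(1+\frac{hb}{4h+10}\Big)\ge40 .
\]

The quantity $W_k$ decreases only when a holder $u$ gains another packet. This happens at rate at most $2$. The decrease is at most $\min\{1,\varphi(X_u/k)\}/(X_u+10k)$, which is at most $W_k/10$. So the negative jumps of $\log W_k$ reduce its drift by at most
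\[
\frac4{W_k}\sum_{u\in A}\frac{\min\{1,\varphi(X_u/k)\}}{X_u+10k}\le\min\Big\{\frac{4V_k}{W_k},\frac1k\Big\}.
\]

On $G_k$, at least $N/4$ of the nodes in Lemma~\ref{lem:ready} lack $p$. Since $K_{uv}\le X_u+D_v$, packet $p$ is sent to one of them at rate at least $V_k/4$. The new holder has excess at most $10k$, so $\log W_k$ increases by at least $\log(1+40/W_k)\ge20/W_k$. The net drift on $G_k$ is thus at least $V_k/W_k$. In summary,
\begin{equation}\label{eq:drift}
\text{the drift of $\log W_k$ is at least $1/(bk)$ on $G_k$, and at least $-1/k$ at all times.}
\end{equation}

\emph{Step 2: choice of the scale.} Fix integers $k_*\ge\max\{k_0,n/h\}$ and $J\ge2$. Consider the scales $k=2^jk_*$, $1\le j\le J$. Let $m_k$ be the number of exits from $G_k$ during $[0,n]$.

Each exit is preceded by $kN/2$ events that take $c$ through the values in $(kN/2,kN]$. These groups of events are disjoint for different exits and different scales. The expected number of events is at most $2Nn$, so $\sum_kk\,\E m_k\le4n$. Fix a scale $k$ with
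\[
k\,\E m_k\le4n/J .
\]

Let $\Psi=\log W_k$ on $G_k$, and $\Psi=\log W_{Jk}$ off $G_k$. Since $\varphi(y)\le\varphi(y/J)\le J\varphi(y)$, we have $W_k\le W_{Jk}\le JW_k$. So the change of scale lowers $\Psi$ by at most $\log J$ at an entrance to $G_k$, and does not lower it at an exit. There are at most $m_k+1$ entrances. On our interval, endpoints included, $0\le\Psi\le\log(44h')$.

Optional stopping and \eqref{eq:drift} give
\[
\frac{\E\Gamma(h,h')}{bk}\le\log(44h')+\frac n{Jk}+(1+\E m_k)\log J .
\]
Therefore
\begin{equation}\label{eq:phase}
\E\Gamma(h,h')\le b\Big[2^Jk_*\log(44h'J)+n\,\frac{1+4\log J}J\Big].
\end{equation}

\emph{Step 3: summation over the number of holders.} Let $h_0=h$ and $h_{i+1}=h_i^2$. While $h_i\le n/k_0$, apply \eqref{eq:phase} to $(h_i,h_{i+1})$ with $k_*=\lceil n/h_i\rceil$ and $J=\lfloor\frac12\log_2h_i\rfloor$. These intervals contribute at most $\epsilon_1(h)n$, where
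\[
\epsilon_1(h)=C\sum_{i\ge0}\Big(\frac{\log h_i}{\sqrt{h_i}}+\frac{\log\log h_i}{\log h_i}\Big)
\]
and $C$ is an absolute constant. This sum tends to $0$ as $h\to\infty$.

For the first $h_i>n/k_0$, apply \eqref{eq:phase} to $(h_i,N)$ with $k_*=k_0$ and $J=a$. By \eqref{eq:a}, this last interval contributes $o(n)$.
\end{proof}

\subsection{Packets with Few Holders}

Fix a small $\delta\in(0,1/4)$. Call a node $u$ \emph{clear} if $K_{uv}\le\delta^2n$ for at least $3N/4$ nodes $v$. A tracked packet is \emph{launched} from the first time at which one of its holders is clear. Let $Q_\delta(t)$ be the number of tracked packets that have arrived but are not yet launched.

\begin{lemma}\label{lem:launch}
Let $k=\lceil\delta^4n\rceil$. For large $N$:

\noindent (i) On $G_k$ we have $Q_\delta\le L$, and each unlaunched packet is launched by a transmission of that packet at rate at least $(1-\delta)/L$.

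\noindent (ii) $\E\int_G|L-Q_\delta|\,dt\le(\epsilon_2(\delta)+o(1))\,n^2$, where $\epsilon_2(\delta)\to0$ as $\delta\to0$.
\end{lemma}

\begin{proof}
(i) Let $t\in G_k$, and take a good time $s\le t$ with at most $kN$ events in $(s,t]$. Any two nodes regular at $s$ have $K_{uv}(s)\le2k_0$. All but $(2\delta^2+o(1))N\le\delta N$ nodes were regular at $s$ and have since gained at most $\delta^2n/2$ packets. These nodes are clear at time $t$, and remain clear after one more gain.

Every unlaunched packet is missing at all of them, so $Q_\delta\le L$. By \eqref{eq:KL}, any holder of such a packet sends it to one of them at rate at least $(1-\delta)/L$.

(ii) Suppose $p$ is launched at time $\sigma$, with clear holder $u$. W.h.p., $u$ gains at most $\delta^2n+2r$ packets in $(\sigma,\sigma+r]$, for all $r\le\delta n$. Put $h=\lfloor\frac18\log(1/\delta)\rfloor$. While this bound on the gains holds and $p$ has fewer than $h$ holders, $u$ transmits $p$ at rate at least $1/[4(\delta^2n+r)]$.

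The integral of this rate over $[0,\delta n]$ exceeds $\frac14\log(1/\delta)$. So the probability that $p$ has fewer than $h$ holders at time $\sigma+\delta n$ is at most $\epsilon_3(\delta)+o(1)$, where
\[
\epsilon_3(\delta)=\pr\{\mathrm{Poisson}(\tfrac14\log(1/\delta))<h\}\to0\quad\text{as }\delta\to0 .
\]
By Lemma~\ref{lem:growth}, the expected good time that $p$ spends as a launched minority packet is at most $(\delta+\epsilon_3(\delta)+\epsilon_1(h)+o(1))n$.

By (i) and \eqref{eq:good}, at a good time $|L-Q_\delta|$ is at most $o(n)$ plus the number of launched minority packets. Summing over the at most $4n$ tracked packets proves the claim.
\end{proof}

\subsection{Fluid Limits and Their Stability}\label{sec:fluid}

\begin{proof}[Proof of Proposition~\ref{prop:drain}(i)]
Choose $\delta_j\to0$ with $\sum_j\epsilon_2(\delta_j)<\infty$. For $t\in[0,1]$ define
\[
\ell^n(t)=\frac{U(nt)}n,\qquad \gamma^n(t)=\frac{|G\cap[0,nt]|}n,\qquad q_j^n(t)=\frac{Q_{\delta_j}(nt)}n .
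\]
Let $H_j^n$ be the set of $t$ with $\gamma^n(t)>\gamma^n((t-\delta_j^4/2)^+)$. For fixed $j$, w.h.p.\ every subinterval of $[0,n]$ of length $\delta_j^4n/2$ contains at most $\delta_j^4nN$ events. In that case Lemma~\ref{lem:launch}(i) applies at time $nt$ for all $t\in H_j^n$.

The compensated counts of arrivals and of launching transmissions are martingales with variance $O(n)$. Hence
\begin{equation}\label{eq:qn}
q_j^n(t)-q_j^n(s)\le\lambda(t-s)-(1-\delta_j)\int_{H_j^n\cap[s,t]}\frac{q_j^n(r)}{\ell^n(r)+\delta_j}\,dr+o(1),
\end{equation}
where the error tends to $0$ in probability, uniformly in $s\le t$.

The sequences $\ell^n$ and $\gamma^n$ are tight, with Lipschitz limits; for $\ell^n$ this follows from \eqref{eq:lip}. Each $q_j^n$ takes values in $[0,4]$ and has variation at most $8$, so it is tight in $L^1[0,1]$. Take any subsequence along which all these processes converge jointly in distribution. By the Skorokhod representation we may assume that they converge almost surely, to limits $\ell,\gamma,q_1,q_2,\dots$, and that the errors in \eqref{eq:U} and \eqref{eq:qn} vanish almost surely after scaling. We claim that
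\begin{equation}\label{eq:fluid}
\ell'\le-(1-\lambda)\quad\text{a.e.\ on }\{\ell>0\}.
\end{equation}
This gives $\ell(t)\le(\ell(0)-(1-\lambda)t)^+$ for every subsequential limit, which proves (i).

Let $H=\{t\in(0,1):\gamma'(t)>0\}$. By \eqref{eq:U}, $\ell'\le-(1-\lambda)+\gamma'$ a.e. So \eqref{eq:fluid} holds off $H$.

The derivatives of $\gamma^n$ converge weak-$*$ in $L^\infty$ to $\gamma'$. Lemma~\ref{lem:launch}(ii) therefore gives
\[
\E\int_0^1\gamma'\,|\ell-q_j|\,dt\le\epsilon_2(\delta_j).
\]
These bounds are summable. So, almost surely, $q_j\to\ell$ a.e.\ on $H$ as $j\to\infty$.

For fixed $j$, each point of $H$ belongs to $H_j^n$ for all large $n$. Pass to the limit in \eqref{eq:qn} along a further subsequence on which $q_j^n\to q_j$ a.e., and then let $j\to\infty$. Fatou's lemma shows that, for all $s<t$ in $H$ outside a null set,
\[
\ell(t)-\ell(s)\le\lambda(t-s)-|H\cap\{\ell>0\}\cap[s,t]| .
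\]
Almost every point of $H\cap\{\ell>0\}$ is a density point of this set and a point of differentiability of $\ell$. At such points the last inequality gives $\ell'\le\lambda-1$. This proves \eqref{eq:fluid}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:drain}(ii)]
By (i), there is a deterministic $m=o(n)$ such that w.h.p.\ $L\le m$ on $[n/2,n]$. While $L\le m$, a packet with $i$ holders acquires another at rate at least
\begin{equation}\label{eq:crude}
i(N-i)/(Nm).
\end{equation}
So, for any fixed $h$, the given packet $p$ has at least $h$ holders by time $0.6n$ w.h.p.

By \eqref{eq:U}, w.h.p.\ $|G\cap[0.6n,0.7n]|\ge(1-\lambda)n/20$. By Lemma~\ref{lem:growth} and Markov's inequality, $p$ is a minority packet at time $0.7n$ with probability at most $20\epsilon_1(h)/(1-\lambda)+o(1)$. Since $h$ is arbitrary, this probability tends to $0$. Put $\mu=(1+\lambda)/2$. Using \eqref{eq:crude} again, we see that $p$ has at least $\mu N$ holders by time $0.8n$ w.h.p.

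From then on, any node lacking $p$ receives packets at rate at least $\mu$. The probability that a given node lacks $p$ until time $n$, yet receives fewer than $0.1(\lambda+\mu)n$ packets in $(0.8n,n]$, is thus exponentially small in $n$. Since $n/\log N\to\infty$, w.h.p.\ this happens at no node.

On the other hand, a node can receive in this interval at most $L(0.8n)$ packets plus the new arrivals. W.h.p.\ this is at most $0.2\lambda n+o(n)<0.1(\lambda+\mu)n$. So w.h.p.\ no node lacks $p$ at time $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

Put $n_*=C_0\log N$ and $\nu(t)=\max\{n_*,\,2L(t)/(1-\lambda)\}$. We claim that, if $C_0$ and $N$ are large enough, then for all arrival rates, all initial states and all packets $p$ present initially, with $n=\nu(0)$,
\begin{align}
\E\,\nu(n)^{r+1}&\le\tfrac12n^{r+1}+n_*^{r+1},\label{eq:d1}\\
\E[\nu(n)^r;\ p\text{ is present at time }n]&\le2^{-r}n^r.\label{eq:d2}
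\end{align}
Otherwise there is a sequence of counterexamples with $C_0\to\infty$ and $N\to\infty$. By Proposition~\ref{prop:drain}, along this sequence $L(n)/n\to0$ in probability and $p$ departs w.h.p. Also, $\sup_{t\le n}L(t)$ is at most $n$ plus a $\mathrm{Poisson}(\lambda n)$ variable, so all powers of $L(n)/n$ are uniformly integrable. Both inequalities therefore hold eventually, a contradiction.

Define $t_0=0$ and $t_{i+1}=t_i+\nu(t_i)$. If the system starts empty, \eqref{eq:d1} gives $\E\nu(t_i)^{r+1}\le2n_*^{r+1}$ for all $i$. Since $t_j\ge jn_*$,
\[
\E\int_0^{jn_*}L(t)^r\,dt\le\sum_{i<j}\E\int_{t_i}^{t_{i+1}}L(t)^r\,dt\le C_1\,j\,n_*^{r+1},
\]
where $C_1$ depends only on $r$. The sublevel sets of $L$ are finite. Hence the chain is positive recurrent, and its stationary distribution satisfies $\E L^r\le C_1n_*^r$.

Now let time $0$ be the arrival time of a packet $p$ in steady state. Poisson arrivals see the stationary distribution, and the arrival increases $L$ by at most $1$. So $\|\nu(0)\|_r=O(\log N)$. We have
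\[
T_N\le\sum_{i\ge0}\nu(t_i)\,\mathbf 1\{p\text{ is present at time }t_i\}.
\]
By \eqref{eq:d2} and the strong Markov property, the $i$th term has $L^r$ norm at most $2^{-i}\|\nu(0)\|_r$. Thus $\|T_N\|_r=O(\log N)$. The case $r=2$ gives tightness and uniform integrability of $T_N/B_N$, and hence the remaining assertions. \qed

\section{The Optimal Limiting Slowdown}\label{sec:opt}

\begin{theorem}\label{th:opt}
Fix $\lambda\in(0,1)$, and for each $N$ fix any arrival rates with sum $\lambda$. Then:

\noindent (i) Every sequence of disciplines satisfies $\liminf_N\cS_N\ge(1+\theta^{-1})/2$.

\noindent (ii) There is a sequence of centralized disciplines with $\lim_N\cS_N=(1+\theta^{-1})/2$.
\end{theorem}

The two terms correspond to two phases. A packet needs time $\log N$ to become widespread. After that each node acts as a queue with service rate $1$, and the slowest of the $N$ queues lags by a further $\theta^{-1}\log N$. Part (ii) is proved in Appendix~\ref{app}.

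Here and in Section~\ref{sec:lower} we use the following notation. Put $\rho=1-\theta$. By \eqref{eq:theta},
\[
\Lambda:=1-\rho+\rho\log\rho=\frac\theta\lambda(\lambda-\rho)>0 .
\]
A $\mathrm{Poisson}(t)$ variable is at most $\rho t$ with probability $e^{-\Lambda t+o(t)}$. Fix $\epsilon\in(0,1)$, and put
\begin{equation}\label{eq:tau}
\tau_0=(1-\epsilon)\log N,\qquad \tau=\tau_0/\Lambda,\qquad\text{so that}\quad(\lambda-\rho)\tau=\lambda\tau_0/\theta .
\end{equation}
Let $F(t)$ be the counting process of all arrivals.

\begin{proof}[Proof of Theorem~\ref{th:opt}(i)]
Let $s\ge\tau_0$. By Lemma~\ref{lem:young}, w.h.p.\ at least $N/2$ nodes hold at time $s$ no packet that arrived after $s-\tau_0$. Independently of each other and of the past, each of them has at most $\rho\tau$ incoming epochs in $(s,s+\tau]$ with probability $N^{-1+\epsilon+o(1)}$. So w.h.p.\ at least $N^{\epsilon/2}$ of them do, and one of these has no arrival in the interval. Counting the packets missing at this node, we obtain w.h.p.
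\[
Z(s+\tau)\ge F(s+\tau)-F(s-\tau_0)-\rho\tau=\lambda\tau_0(1+\theta^{-1})+o(\log N).
\]
The estimate is uniform in $s$. Take expectations, divide by $\lambda B_N$, and let $\epsilon\to0$.
\end{proof}

\section{Random-Useful Does Not Achieve the Optimal Slowdown}\label{sec:lower}

\begin{theorem}\label{th:lower}
Fix $\lambda\in(0,1)$, and for each $N$ fix any arrival rates with sum $\lambda$. Under RU,
\[
\liminf_{N\to\infty}\cS_N\ge\frac{1+\theta^{-2}}2 .
\]
\end{theorem}

The proof of Theorem~\ref{th:opt}(i) used one slow node. Under RU, different slow nodes miss different packets, and we can use a separate slow node for each packet.

\begin{proof}
Consider the stationary system. Put $\eta=(\log N)^{-1/4}$ and $F_u(t)=F(t)-L_u(t)$. The increments of $F_u$ count the gains of $u$. Let $Y(t)$ be the average of the $\lceil\eta N\rceil$ smallest values of $F_u(t)$. This process is non-decreasing. Since $F-Y$ is stationary and integrable,
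\[
\E[Y(\tau)-Y(0)]=\lambda\tau .
\]

Let $\Delta=\tau/M$, where the fixed integer $M$ is so large that $2\Delta\le(\epsilon/2)\log N$. Let $s^*$ minimize $Y(s)-\rho s$ over the grid $\{0,\Delta,\dots,\tau\}$.

\emph{Step 1: the increment of $Y$ after $s^*$.} The difference $Y(\tau)-Y(s)$ is at most the average gain in $(s,\tau]$ of the nodes that define $Y(s)$. Let $g_u(s)$ count the incoming epochs and the arrivals at $u$ in $(s,\tau]$. Then
\begin{equation}\label{eq:Xi}
Y(\tau)-Y(s)\le\tau-s+\Xi,\qquad \Xi=\frac1{\eta N}\sum_u\sup_{0\le s\le\tau}\big(g_u(s)-(\tau-s)\big)^+ .
\end{equation}
By Doob's inequality, $\E\Xi=O(\sqrt\tau/\eta)=o(\log N)$. The choice of $s^*$ gives
\[
Y(\tau)-Y(0)-\rho\tau\le Y(\tau)-Y(s^*)-\rho(\tau-s^*)\le(1-\rho)\big(Y(\tau)-Y(s^*)\big)+\Xi .
\]
Taking expectations and using \eqref{eq:tau}, we get
\begin{equation}\label{eq:Yinc}
\E[Y(\tau)-Y(s^*)]\ge\lambda\tau_0/\theta^2-o(\log N).
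\end{equation}

\emph{Step 2: packets that survive until $\tau$.} We claim that w.h.p.
\begin{equation}\label{eq:surv}
Z(\tau)\ge F(\tau)-Y(s^*)-2 .
\end{equation}
Fix a grid point $s$ and condition on the history up to $s$. By Theorem~\ref{th:upper} and Little's law, we may assume $Z(s)\le\log^2N$.

Call $v$ a \emph{laggard} if $F_v(s)\le Y(s)+1$. The values averaged in $Y(s)$ are all at least $Y(s)-Z(s)$. So there are at least $\eta N/(1+Z(s))$ laggards. Let $P$ be the set of packets that are missing, at time $s$, at a fraction at least $1/(1+Z(s))$ of the laggards. Each laggard lacks at least $F(s)-Y(s)-1$ packets, and on average fewer than one of them lies outside $P$. Hence
\[
|P|\ge F(s)-Y(s)-2 .
\]

Let $p$ be a packet of $P$, or the $i$th packet to arrive after $s$, for some $i\le\log^2N$. At time $s$, at least $N^{1-o(1)}$ laggards lack $p$.

For this $p$, construct the process after time $s$ as follows. Each node has a unit-rate Poisson process of incoming epochs. Each epoch carries a uniform rank in $\{1,\dots,N\}$ and a uniform mark $\xi\in(0,1)$. The sender is the node with that rank in the current increasing order of the $F_u$. If there are $K$ useful packets, the one sent is number $\lceil\xi K\rceil$ in a list in which $p$, if useful, comes first. This process has the law of the RU system.

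Call a node \emph{slow} if the following hold during $(s,\tau]$:
\begin{itemize}
\item it has no incoming epochs in the first two grid intervals;
\item it has at most $\rho\Delta$ incoming epochs in each later grid interval;
\item all its incoming epochs have rank greater than $\lceil\eta N\rceil$ and mark greater than $\eta$.
\end{itemize}
Different nodes are slow independently, each with probability at least
\[
\exp(-2\Delta-\Lambda\tau-o(\log N))\ge N^{-1+\epsilon/2-o(1)} .
\]
So, with probability $1-o(1/N)$, some laggard $v$ that lacks $p$ at time $s$ is slow and has no arrivals in $(s,\tau]$.

Suppose that such a $v$ exists and that $s=s^*$. Consider an epoch $(u,v)$ in $(s+j\Delta,s+(j+1)\Delta]$, where $j\ge2$. Just before it,
\[
F_u\ge Y(s+j\Delta)\ge Y(s)+j\rho\Delta,\qquad F_v\le Y(s)+1+(j-1)\rho\Delta .
\]
Thus $K_{uv}\ge\rho\Delta-1\ge1/\eta$. Since $\xi>\eta$, the packet sent is not $p$. So $v$ still lacks $p$ at time $\tau$.

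The event that $s=s^*$ and $p$ departs by time $\tau$ therefore has conditional probability $o(1/N)$. This event depends only on the process, not on its construction. A union bound over the at most $2\log^2N$ choices of $p$ and the $M+1$ grid points proves \eqref{eq:surv}.

\emph{Step 3: conclusion.} By Lemma~\ref{lem:young}, w.h.p.\ $Y(\tau)\le F(\tau-\tau_0)$. Together with \eqref{eq:surv}, this gives w.h.p.
\[
Z(\tau)\ge[F(\tau)-F(\tau-\tau_0)]+[Y(\tau)-Y(s^*)]-2 .
\]
By \eqref{eq:Xi}, the right-hand side divided by $\log N$ is uniformly integrable. So \eqref{eq:Yinc} yields
\[
\E Z\ge\lambda\tau_0(1+\theta^{-2})-o(\log N).
\]
Divide by $\lambda B_N$ and let $\epsilon\to0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

In a complete network at any fixed load below capacity, Random-Useful keeps the mean delay within a constant factor of that of a solitary packet, wherever the packets arrive. The best factor achievable by any discipline is $(1+\theta^{-1})/2$, and the factor for Random-Useful is at least $(1+\theta^{-2})/2$.

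Several questions remain. Our upper bound for Random-Useful comes from a compactness argument and gives no explicit dependence on $\lambda$. We do not know whether $(1-\lambda)^{-2}$ is its true order, or whether the slowdown and the delay profile of \cite{GS} converge along the whole sequence. It would also be of interest to attain the optimum with a decentralized discipline.

\appendix

\section{Proof of Theorem~\ref{th:opt}(ii)}\label{app}

Fix $\lambda<\lambda'<\mu<1$ and put $\eta=(1-\mu)/5$. Let $m$ be a large fixed integer and put $\tau=m/\lambda'$. (In this appendix $\eta$ and $\tau$ are constants.) Define
\[
M=\lfloor e^{\mu\tau}\rfloor,\qquad c_*=\Big\lfloor\frac{\eta N}{4m^2}\Big\rfloor,\qquad c_j=\min\{M^j,c_*\}.
\]
Let $J$ be the first index with $c_J=c_*$, so that $J\le1+\log N/\log M$. Throughout, $N$ is large.

\subsection{The Discipline}

Time is divided into \emph{frames}. An arriving packet waits at its source. At the start of a frame, the $m$ oldest waiting packets form a \emph{batch}. If fewer are waiting, the batch is filled with dummy packets created at node $1$. Transmitting a dummy packet amounts to idling.

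A batch goes through steps $0,1,\dots,J+1$, one per frame, and is then \emph{released}. In these steps its packets \emph{recruit} nodes. To recruit a node is to assign it a role and transmit the packet to it, unless it already has the packet.
\begin{itemize}
\item In step $j\le J$, each packet recruits \emph{carriers} until it has $c_j$ of them. No node may be a carrier of two packets. In step $0$ the packets are handled one at a time, by their sources.
\item At the start of step $J+1$, the carriers of a packet cease to be carriers and become its \emph{keepers}. The packet recruits further keepers until it has $\lfloor(1-\eta)N/m\rfloor$. No node may be a keeper of two packets of the same batch.
\end{itemize}
A frame ends when all its recruiting is complete and at least $\tau$ time units have elapsed.

Call a node \emph{occupied} if it is a carrier or the source of the packet currently handled in step $0$. At most $1+3mc_*\le\eta N/m$ nodes are occupied at any time.

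Each epoch $(u,v)$ is independently given type 1, 2 or 3, with probabilities $\eta$, $\eta$ and $1-2\eta$. The following actions are taken, with recruiting done only when it is needed and permitted.
\begin{itemize}
\item Type 1: if $u$ is a keeper of a packet in step $J+1$, it recruits $v$ as a keeper of that packet.
\item Type 2: if $u$ is a carrier, it recruits $v$ as a carrier of its packet.
\item Type 3: if $u$ is the source of the packet handled in step $0$, it recruits $v$ as that packet's carrier. Otherwise, a carrier acts as in type 2. An unoccupied $u$ sends the oldest useful released packet.
\end{itemize}
Here released packets are ordered by batch, and in a fixed order within each batch.

\subsection{Packets That Are Not Yet Released}

We bound the recruiting times in a frame, conditionally on the past. Constants in this paragraph and the next depend only on $\lambda'$ and $\mu$. Each recruitment in step $0$ occurs at rate at least $\mu$. In steps $1,\dots,J$, a packet with $i$ carriers recruits at rate at least $(1-2\eta)\max\{i-1,\eta\}$. In step $J+1$, a packet with $i$ keepers recruits at rate at least $\eta^2i$.

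So the duration of step $0$, and the duration of any later step for one packet, are dominated by sums of independent exponential variables. In the three cases the means are at most
\[
m/\mu,\qquad \frac{\mu\tau}{1-2\eta}+O(1),\qquad O(\log m).
\]
Each is at most $\tau$ when $m$ is large. The variances, summed over all tasks of the frame, total $O(m)$. The square of the excess of the frame length over $\tau$ is at most the sum of the squared excesses of the tasks. Hence
\begin{equation}\label{eq:frame}
\E[(\text{frame length}-\tau)^2\mid\text{past}]=O(m).
\end{equation}

Thus the number of arrivals in a frame has conditional mean at most $\lambda m/\lambda'+O(\sqrt m)\le m-1$. Its conditional second moment is bounded independently of $N$. The usual quadratic drift argument shows that the mean number of waiting packets, averaged over frames, is bounded independently of $N$. The number of packets in steps $0,\dots,J+1$ is at most $m(J+2)$.

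\subsection{Released Packets}

Let $\alpha>0$ solve $\alpha=(\mu/\lambda')(1-e^{-\alpha})$, and fix $\beta\in(0,\alpha)$. Then
\[
\kappa:=\exp\big(\beta-(\mu/\lambda')(1-e^{-\beta})\big)<1 .
\]
The \emph{level} of a released batch is the number of batches released after it. Constants $C$ below do not depend on $N$ or on the frame.

\emph{A first bound.} Fix a node $v$. Let $y_j$ be the number of packets of level $j$ missing at $v$, and put $\Phi=\sum_{j\ge0}e^{\beta j}y_j$. Keeper sets within a batch are disjoint. So at least $(1-3\eta)y_jN/m$ unoccupied nodes hold one of these $y_j$ packets. Hence $v$ receives packets of level at least $j$ at rate at least $\mu y_j/m$.

Since $e^{\beta i}\ge(1-e^{-\beta})\sum_{j=0}^ie^{\beta j}$, within a frame $\Phi$ has drift at most $-\mu(1-e^{-\beta})\Phi/m$. At the end of the frame, $\Phi$ is multiplied by $e^\beta$ and increased by at most $m$. Frames last at least $\tau$. So the values at the starts of frames satisfy $\E\Phi_{f+1}\le\kappa\,\E\Phi_f+m$. Therefore, at the start of any frame,
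\begin{equation}\label{eq:first}
\pr\{v\text{ lacks a packet of level at least }j\}\le Ce^{-\beta j}.
\end{equation}

\emph{The sharp bound.} Put $D=\lceil\sqrt{\log N}\rceil$. Call a frame \emph{normal} if, at its start, every packet of level at least $D$ has at least $(1-\eta)N$ holders. By \eqref{eq:first} and Markov's inequality, a frame fails to be normal with probability at most $Ce^{-\beta D}$.

Number the released packets $1,2,\dots$, starting from the youngest. Let $H_v$ be the amount by which the number of the oldest released packet missing at $v$ exceeds $mD$, or $0$ if there is no such excess. At most $mD+\max_vH_v$ released packets are present.

In a normal frame, while $H_v>0$, node $v$ receives its oldest missing packet at rate at least $(1-2\eta)^2\ge\mu$. Each such reception reduces $H_v$. By thinning, there are variables $\xi_f$, each $\mathrm{Poisson}(\mu\tau)$ and independent of the history before frame $f$, such that on normal frames
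\[
H_v(f+1)\le(H_v(f)-\xi_f)^++m .
\]
Since $\E e^{\beta(m-\xi_f)}=\kappa^m$, on a normal frame we have
\begin{equation}\label{eq:second}
\E[e^{\beta H_v(f+1)}\mid\text{past}]\le\kappa^me^{\beta H_v(f)}+e^{\beta m}.
\end{equation}

Fix a frame $f>\lceil\log^2N\rceil$. By \eqref{eq:first}, w.h.p.\ the preceding $\lceil\log^2N\rceil$ frames are all normal, and $\max_vH_v\le C\log N$ at the start of the first of them. Iterating \eqref{eq:second} shows that the expectation of $e^{\beta H_v(f)}$ on this event is bounded. A union bound over $v$ gives, w.h.p.,
\[
\max_vH_v(f)\le(\beta^{-1}+o(1))\log N .
\]
By \eqref{eq:first}, $\pr\{\max_vH_v(f)>mj\}\le CNe^{-\beta j}$. So $\max_vH_v(f)/\log N$ is uniformly integrable, and the same bound holds in expectation, uniformly in $f$.

\subsection{Completion of the Proof}

Frames last at least $\tau$, and by \eqref{eq:frame} their conditional mean length is at most $\tau(1+O(m^{-1/2}))$. The time average of $\E Z$ is therefore at most $1+O(m^{-1/2})$ times its average over frame starts, plus a term bounded in $N$ for the arrivals within a frame. Adding the waiting packets, the packets in steps $0,\dots,J+1$ and the released packets, we obtain
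\[
\limsup_{N\to\infty}\cS_N\le\frac{1+O(m^{-1/2})}{2\lambda}\Big(\frac m{\log M}+\frac1\beta\Big).
\]
Let $\beta\uparrow\alpha$ and $m\to\infty$, so that $m/\log M\to\lambda'/\mu$. Then let $\mu\uparrow1$ and $\lambda'\downarrow\lambda$. By \eqref{eq:theta}, $\alpha\to\theta/\lambda$, and the bound tends to $(1+\theta^{-1})/2$. Letting the parameters vary slowly enough with $N$, and using part (i), we obtain the required sequence of disciplines. \qed

\end{document}
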